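# Exact Screening Rates for OSCAR and OWL Regression via Local Limit Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered Weighted $L_1$ (OWL) regression, also called SLOPE, can be accelerated by safe screening rules, which discard features certified to be inactive. How many inactive features do these rules leave behind? We find the limit law of this number, without normalization, for Gaussian and orthogonal designs of growing dimension $d$ under an explicit regularity condition. The iterative rule of Bao, Gu and Huang can keep inactive features forever. It identifies the support with limiting probability $\sqrt{(1-\rho)e^{\rho}}<1$, where $\rho$ compares the spacing of the weights with that of the residual correlations. The stronger rule of Elvira and Herzet identifies the support at a duality gap of order $d^{-2}$, and at this scale its survivors follow a generalized Poisson law. The difference between the two rules is asymptotically independent of this count, and its law does not depend on the gap. For a class of correlated designs, the permanent survivors follow mixtures of the same laws. We also obtain the limit law of the difference between the numbers of Benjamini–Hochberg and SLOPE discoveries.

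## 1. Introduction

OWL regression (Bogdan et al., 2013; 2015) penalizes each coefficient according to its rank, and contains OSCAR (Bondell & Reich, 2008) as the case of linearly decaying weights. Safe screening reduces its cost by removing features during training. For separable penalties, rules based on the duality gap identify the support of a nondegenerate solution after finitely many iterations (Fercoq et al., 2015; Ndiaye et al., 2020).

Bao et al. (2020) introduced safe screening for OWL. Their rule tests each feature against the smallest weight still in use, and repeats the test as features are removed. Their Property 5 asserts that every inactive feature is eventually removed. Elvira & Herzet (2023) embedded this test in a larger family and showed how to apply the whole family jointly. Larsson et al. (2020) gave a related heuristic rule based on cumulative sums. These papers measure screening rates numerically.

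The asymptotic theory of OWL (Hu & Lu, 2019; Bu et al., 2019) describes empirical distributions. It determines counts only up to $o(d)$, so it cannot distinguish exact identification from a failure on two features. Ota (2026) proved a finer Poisson limit for the small active coefficients of the Lasso. For OWL, the optimality conditions couple the features near the threshold, and this coupling persists in the limit. Table 1 compares these results.

**Table 1.** Results on the features left by screening.

| Work | Penalty | Information on the count |
|---|---|---|
| Fercoq et al.; Ndiaye et al. | Separable | Zero below an instance-dependent gap |
| Bao et al. | OWL | Claimed to reach zero |
| Elvira & Herzet | OWL | Stronger tests, numerical rates |
| Hu & Lu; Bu et al. | OWL | Empirical laws, resolution $o(d)$ |
| This paper | OWL | Joint limit law of the exact counts |

We show that the identification claim of Bao et al. fails, although their rule is safe, and we compute how often and by how much it fails. After conditioning on the active features, we compare the inactive correlations near the threshold with independent uniform points subject to partial-sum constraints. This reduces both rules to a conditioned Poisson process, which we solve using a formula of Vysotsky (2006) from the theory of sticky particles. The main result is Property 6. Property 4 extends the form of the law to designs for which no limiting empirical distribution is assumed.

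## 2. Preliminary

### 2.1. OWL Regularized Regression

For $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ and $\lambda_1\ge\dots\ge\lambda_d>0$, the objective is
$$P(\beta)=\tfrac12\|y-X\beta\|^2+\Omega_\lambda(\beta),\qquad \Omega_\lambda(\beta)=\sum_i\lambda_i|\beta|_{[i]},$$
where $[i]$ denotes the $i$th largest entry. Let $C_\lambda$ be the set of $v$ with $\sum_{i\le k}|v|_{[i]}\le\sum_{i\le k}\lambda_i$ for all $k$. The dual maximizes $D(\theta)=-\frac12\|\theta\|^2-\theta^\top y$ subject to $X^\top\theta\in C_\lambda$.

The minimizer $\beta^*$ is unique for almost every $X$ (Schneider & Tardivel, 2022), and we assume uniqueness throughout. Write $\mathcal A^*$ for its support, and put
$$s=|\mathcal A^*|,\qquad \theta^*=X\beta^*-y,\qquad c=-X^\top\theta^*.$$

Near a vector with support $S$ of size $s$, the penalty splits into OWL norms on $S$ and $S^c$, with the first $s$ and last $d-s$ weights. Hence $\mathcal A^*=S$ exactly when the problem restricted to $S$ has a solution without zero entries and its dual solution $\theta_S$ satisfies
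$$X_{S^c}^\top\theta_S\in C_{(\lambda_{s+1},\dots,\lambda_d)}.\tag{1}$$
Perturbing $\beta^*$ along its sign vector and using $c\in C_\lambda$ gives
$$\sum_{i\in\mathcal A^*}|c_i|=\sum_{i\le s}\lambda_i,\qquad \min_{i\in\mathcal A^*}|c_i|\ge\lambda_s,\qquad\max_{i\notin\mathcal A^*}|c_i|\le\lambda_{s+1}.\tag{2}$$

### 2.2. Safe Screening Rules

A feasible pair $(\beta,\theta)$ with gap $G=P(\beta)-D(\theta)$ satisfies $\|\theta-\theta^*\|\le R:=\sqrt{2G}$. Thus $u_i=|x_i^\top\theta|+R\|x_i\|$ obeys
$$|c_i|\le u_i\le|c_i|+2R\|x_i\|.\tag{3}$$
We study two rules that use such bounds.

- The *iterative rule* (Bao et al., 2020) starts from $\mathcal A=\{1,\dots,d\}$. It deletes every $i$ with $u_i<\lambda_{|\mathcal A|}$, and repeats until nothing changes.
- The *joint rule* (Elvira & Herzet, 2023) deletes $j$ if for every $q$ there is $p\le q$ with $u_j+\sum_{k=p}^{q-1}(u_{\setminus j})_{[k]}<\sum_{k=p}^q\lambda_k$.

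Let $I(u)$ and $J(u)$ be the numbers of inactive features kept by the iterative and joint rules, respectively.

### 2.3. Data Models

We let $d\to\infty$ with $\lambda_k=\ell(k/d)$. The function $\ell:(0,1]\to(0,\infty)$ is square integrable and continuously differentiable, with $\ell'<0$. In the first two models below, $y=X\beta^0+\sigma\varepsilon$, where $\sigma>0$, the noise $\varepsilon$ is standard Gaussian and independent of $X$, and $\beta^0$ is deterministic with uniformly bounded entries.

- *Orthogonal design.* $X$ is deterministic and $X^\top X$ is the identity.
- *Gaussian design.* The rows of $X$ are independent $\mathcal N(0,\Sigma/n)$, and $n/d\to\delta\in(0,\infty)$. The design is *standard* if $\Sigma$ is the identity. Otherwise we require $\ell$, $\|\Sigma\|_{\rm op}$ and the absolute row sums of $\Sigma^{-1}$ to be bounded.
- *Rescaled design.* The data $(\bar X,y)$ have any law for which $y\ne0$ and $\bar X$ has a density given $y$. We set $x_i=\zeta_i\bar x_i$. The factors $\zeta_i$ are i.i.d. and independent of the data, with a fixed positive $C^1$ density $\chi$ on $(0,\infty)$ such that $t\chi'(t)/\chi(t)$ is bounded.

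## 3. Survivors of the Screening Rules

This section expresses both counts through the sorted correlations, finds the conditional law of those correlations, and solves the resulting limit model.

### 3.1. Rank Form of the Rules

Put $m(u)=\max\{k:u_{[k]}\ge\lambda_k\}$, with $\max\emptyset=0$. Let $\kappa(u)$ be the largest maximizer of $\sum_{i\le k}(u_{[i]}-\lambda_i)$ over $0\le k\le d$. The latter is the cumulative-sum index of Larsson et al. (2020).

**Property 1.** *Let $u\ge|c|$. The iterative and joint rules keep the $m(u)$ and $\kappa(u)$ largest entries of $u$, respectively. Both counts are nondecreasing in $u$, and both rules keep every feature with $u_i\ge\lambda_{s+1}$. If the iterative rule is applied repeatedly along a run with $G\to0$, it eventually keeps exactly*
$$N:=m(|c|)-s$$
*inactive features.*

*Proof.* Sort $u$ decreasingly. While $\mathcal A$ contains the first $m=m(u)$ features, $\lambda_{|\mathcal A|}\le\lambda_m\le u_m$, so none of them is deleted. A terminal set of size $m'$ has $u_{m'}\ge\lambda_{m'}$, so $m'\le m$. The same argument protects the $m(|c|)$ largest entries of $|c|$ throughout a run. By (3), $m(u)=m(|c|)$ once $G$ is small enough.

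For the joint rule, first let $j>\kappa$. If $q\le\kappa$, take $p=q$ and use $u_j\le u_{\kappa+1}<\lambda_{\kappa+1}$. If $q>\kappa$, take $p=\kappa+1$. The left side of the test is then at most $\sum_{k=p}^qu_k<\sum_{k=p}^q\lambda_k$. For $j\le\kappa$, take $q=\kappa$. For every $p$, the left side is at least $\sum_{k=p}^\kappa u_k\ge\sum_{k=p}^\kappa\lambda_k$, so $j$ is kept.

Monotonicity follows from the definitions of $m$ and $\kappa$. Both are at least $s$ by (2), so a deleted feature has $u_i<\lambda_{s+1}$. ∎

**Remark 1.** Let $X$ be the $3\times3$ identity, $\lambda=(5,3,1)$ and $y=(10,\frac32,\frac32)$. Then $\beta^*=(5,0,0)$ and $c=(5,\frac32,\frac32)$, so $N=2$, although (1) holds strictly. The identification proof of Bao et al. uses the threshold $\lambda_s$, which the iteration need not reach.

Call $\lambda_{s+1}-|c_i|$ the *depth* of an inactive feature. Let $z_1\le z_2\le\cdots$ be the sorted depths, and put $a_k=\lambda_{s+1}-\lambda_{s+k}$. Condition (1) becomes
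$$\mathcal E:\qquad\sum_{i\le k}(z_i-a_i)\ge0\quad\text{for all }k.\tag{4}$$
For the bounds $u_i=|c_i|+r$ with $r\ge0$, Property 1 and (2) give the counts
$$I_r=\max\{k:z_k\le a_k+r\},\qquad J_r=\max\operatorname*{argmin}_{k\ge0}\sum_{i\le k}(z_i-a_i-r).\tag{5}$$
In particular, $J_r\le I_r$ and $N=I_0$.

### 3.2. Conditional Law of the Inactive Correlations

We condition on the active columns, as in the primal–dual witness method (Wainwright, 2009).

**Property 2.** *In any of the three models, suppose $d/s=O_P(1)$. There are a $\sigma$-field $\mathcal F$ determining $\mathcal A^*$ and an $\mathcal F$-measurable $L=O_P(1)$ with the following property. Given $\mathcal F$, the vector $v=(|c_i|)_{i\notin\mathcal A^*}$ has density proportional to $e^{-W(v)}\mathbf 1_{\mathcal E}$ on $(0,\lambda_{s+1}]^{d-s}$. On this cube, $|\partial_iW|\le L$ wherever $v_i\ge\lambda_{s+1}/2$.*

*Proof.* Fix $S$. In each model we condition on variables that determine the restricted solution and the signs of $X_{S^c}^\top\theta_S$. Conditioning further on $\mathcal A^*=S$ then only imposes (1). Note that $\lambda_{s+1}=O_P(1)$.

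For orthogonal design, condition on $X_S^\top y$ and the signs. The inactive correlations are the independent Gaussian variables $x_i^\top y$, so $W=\sum_{i\notin S}(c_i-\beta_i^0)^2/(2\sigma^2)$.

For Gaussian design, condition on $X_S$, $y$, the signs, and the components of the other columns orthogonal to $\theta_S$. The joint density of $(X,y)$ gives
$$W=\frac{n\,c^\top\Sigma^{-1}c+\sigma^{-2}(\theta_S^\top y+c^\top\beta^0)^2}{2\|\theta_S\|^2}.$$
On the cube, the partial derivatives of the numerator are uniformly $O_P(n)$, because $\|\theta^*\|\le\|y\|=O_P(\sqrt n)$ and $\|c\|_1=O_P(d)$. By (2), $\|X\|_{\rm op}^2\|\theta^*\|^2\ge s\,\ell(1)^2$. Hence $n/\|\theta^*\|^2=O_P(1)$.

For rescaled design, condition on $\bar X$, $y$ and $\zeta_S$. Since $y\ne0$, we have $\theta_S\neq0$, and so $\bar x_i^\top\theta_S\ne0$ almost surely for $i\notin S$. The variables $v_i=\zeta_i|\bar x_i^\top\theta_S|$ are independent, and $|\partial_iW|\le \text{const}/v_i$. ∎

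We will use Property 2 in a window near the threshold. Fix an $\mathcal F$-measurable $h\le\lambda_{s+1}/2$, and let $K$ be the number of depths in $[0,h]$. Let $\mathcal G$ record $\mathcal F$, the identities of these $K$ features, and all other depths. The event
$$\mathcal O=\{z_k>a_k+r\text{ for all }k>K\}$$
belongs to $\mathcal G$.

**Corollary 1.** *On $\mathcal O$, the counts (5) can be computed from the window alone. Given $\mathcal G$, the depths in the window have law $\mu$ conditioned on the first $K$ constraints of (4). Here $\mu$ is a law on $[0,h]^K$ whose log-density is $L$-Lipschitz in each coordinate.*

*Proof.* On $\mathcal O$, all summands with index above $K$ in (4) and (5) are positive. They therefore add no constraint and affect neither count. Now restrict the density of Property 2 to the window. ∎

### 3.3. The Limit Model

Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one. For $0<\rho<1$ and $x\ge0$, define $\mathcal E$, $I_x$ and $J_x$ by (4) and (5), with $z_k=\Gamma_k$ and $a_k=(k-1)\rho$. Both counts are finite almost surely. Put
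$$p(\rho)=\sqrt{(1-\rho)e^\rho}.$$
For $w\in[0,1]$, let $b\in[0,1]$ solve $b=we^{\rho(b-1)}$.

**Property 3.** *We have $\mathbb P(\mathcal E)=p(\rho)$. Given $\mathcal E$, the variables $U=I_x-J_x$ and $V=J_x$ are independent, with*
$$\mathbb E\,w^U=\frac{p(\rho)}{p(\rho b)},\qquad \mathbb E\,w^V=e^{x(b-1)}.\tag{6}$$

*Proof.* Vysotsky's (2006) theorem and the ballot theorem (Takács, 1967) state, respectively, that
$$\mathbb P\Big(\sum_{i\le k}(\Gamma_i-i\rho)\ge0\ \ \forall k\Big)=\sqrt{1-\rho}\,e^{-\rho/2},\qquad \mathbb P(\Gamma_k>k\rho\ \ \forall k)=1-\rho.$$
Both events require $[0,\rho)$ to be empty. Shifting the process by $\rho$ gives $\mathbb P(\mathcal E)=p(\rho)$ and $\mathbb P(I_0=0)=p(\rho)^2$.

First take $x=0$. Let $\omega_0=1$, and let $\omega_k$ be the volume of
$$\Big\{0\le z_1\le\dots\le z_k\le k-1:\ \sum_{i\le j}z_i\ge\tbinom j2\text{ for all }j\le k\Big\}.$$
The event $\mathcal E\cap\{I_0=k\}$ says that $[0,k\rho]$ contains exactly $k$ points, that these lie in $\rho$ times this polytope, and that the process shifted by $k\rho$ has $I_0=0$. Its probability is $p(\rho)^2\omega_k(\rho e^{-\rho})^k$. Dividing by $\mathbb P(\mathcal E)$ and summing gives
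$$\pi_k(\rho):=\mathbb P(I_0=k\mid\mathcal E)=p(\rho)\,\omega_k(\rho e^{-\rho})^k,\qquad\sum_k\omega_k(\rho e^{-\rho})^k=\frac1{p(\rho)}.\tag{7}$$
The second identity holds for every $\rho<1$. Since $w\rho e^{-\rho}=\rho b\,e^{-\rho b}$, the generating function of $\pi_k(\rho)$ is $p(\rho)/p(\rho b)$.

For general $x$, the event $\mathcal E\cap\{J_x=k\}$ is the intersection of two conditions:

1. The first $k$ constraints of (4) hold, and $\sum_{i=j+1}^k(\Gamma_i-(i-1)\rho-x)\le0$ for all $j<k$.
2. For all $j\ge1$, $\sum_{i\le j}\big(\Gamma_{k+i}-(k\rho+x)-(i-1)\rho\big)>0$.

The remaining constraints of (4) follow from these because $x\ge0$. The two conditions force exactly $k$ points in $[0,k\rho+x]$. Up to a null set, the second says that the process shifted by $k\rho+x$ satisfies $\mathcal E$. Moreover, $I_x-k$ equals $I_0$ for that shifted process. This proves independence and gives the law of $U$.

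The first condition is homogeneous in $(\Gamma,\rho,x)$. Writing $x=\alpha\rho$, we obtain
$$\mathbb P(J_x=k\mid\mathcal E)=e^{-\alpha\rho}\,\tilde\omega_k(\alpha)(\rho e^{-\rho})^k$$
for volumes $\tilde\omega_k(\alpha)$ that do not depend on $\rho$. These probabilities sum to one, so $\sum_k\tilde\omega_k(\alpha)(\rho e^{-\rho})^k=e^{\alpha\rho}$ for every $\rho<1$. Applying this identity at $\rho b$ gives $\mathbb Ew^V=e^{\alpha\rho(b-1)}$. ∎

Differentiation and Lagrange inversion in (6) give
$$\mathbb P(U=0)=p(\rho),\qquad \mathbb EU=\frac{\rho^2}{2(1-\rho)^2},\qquad\mathbb P(V=k)=\frac{x(x+k\rho)^{k-1}}{k!}e^{-x-k\rho},$$
with $V=0$ when $x=0$. Thus $V$ has the generalized Poisson law.

**Remark 2.** Splitting at a minimizer and expanding in $\rho e^{-\rho}$ also occur in Vysotsky's proof. The number $k!\,\omega_k$ is the volume of the convex hull of parking functions of length $k$, which was computed by Amanbayeva & Wang (2021); see also Behrend et al. (2022). We claim no novelty for these volumes.

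## 4. Screening Ability in High Dimensions

We now transfer Property 3 to regression. The form of the law holds in all three models, and its parameter can be computed for orthogonal and standard Gaussian designs.

### 4.1. General Designs

Formula (7) extends $\pi_k$ continuously to $[0,1]$, with $\pi_k(1)=0$.

**Property 4.** *In any of the three models, suppose $d/s=O_P(1)$. Every subsequence has a further subsequence and a probability measure $\nu$ on $[0,1]$ such that*
$$\mathbb P(N=k)\to\int\pi_k(\rho)\,\nu(d\rho)\qquad\text{for all }k\ge0.$$

*Proof.* Fix $T\in\mathbb N+\frac12$. First consider $K<T+1$ independent uniform depths in $[0,T]$, with $a_k=k-1$. Separate the first $j$ points and apply the ballot theorem to the rest. For $j\le K$ this gives
$$\mathbb P(I_0=j,\mathcal E)=\omega_j\frac{K!}{(K-j)!}\,\frac{(T+1-K)(T+1-j)^{K-j-1}}{T^K}.\tag{8}$$

Let $T\to\infty$ and $K/T\to\rho$. If $\rho<1$, then (8) tends to $p(\rho)\pi_j(\rho)$. For $\rho<\rho'<1$ and large $T$, Chernoff's bound gives
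$$\mathbb P(z_k\le k-1)\le(\rho'e^{1-\rho'})^k.\tag{9}$$
We may therefore sum over $j$, and $\mathbb P(I_0=j\mid\mathcal E)\to\pi_j(\rho)$.

If $\rho=1$, the ratio of (8) to its value at $j=0$ tends to $\omega_je^{-j}$. These limits have infinite sum by (7), so every conditional probability tends to zero. By compactness, for each $j$,
$$\max_{K<T+1}\Big|\mathbb P(I_0=j\mid\mathcal E)-\pi_j\Big(\frac K{T+1}\Big)\Big|\to0\qquad(T\to\infty).\tag{10}$$

Return to regression and put $\Delta=|\ell'(s/d)|/d$. For bounded $k\le d-s$, we have $a_k/\Delta=k-1+o_P(1)$. Apply Corollary 1 with $h=T\Delta$ and $r=0$. Set $\hat\rho=K/(T+1)$ on $\mathcal O\cap\{K<T+1\}$, and $\hat\rho=1$ elsewhere.

In the second case, $N>T$ except with probability $o(1)$. Indeed, if $K>T+1$, then $z_k\le h<a_k$ at $k=T+\frac32$. If $\mathcal O$ fails, then $a_k\ge z_k>h$ for some $k$, which forces $k>T$.

In the first case, the density of $\mu$ is within a factor $e^{\pm LKh}=1+o_P(1)$ of the uniform density, under which $\mathcal E$ has positive probability. Hence
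$$\limsup_d|\mathbb P(N=j)-\mathbb E\pi_j(\hat\rho)|$$
is at most the left side of (10) for $j<T$. Take subsequential weak limits of the law of $\hat\rho$, first in $d$ by a diagonal argument and then in $T$. ∎

Property 4 shows that the design enters only through the law of one parameter. Mass at $\rho=1$ corresponds to $N$ escaping to infinity.

### 4.2. Orthogonal and Standard Gaussian Designs

From now on, the design is orthogonal or standard Gaussian, and the empirical law of $\beta^0$ converges to that of a random variable $B$. Let $Z\sim\mathcal N(0,1)$ be independent of $B$. For orthogonal design, put $\tau=\sigma$ and $\gamma=1$.

For Gaussian design, assume also that the fraction of nonzero entries of $\beta^0$ has a positive limit. We use Propositions 1 and 2 and Theorem 1 of Hu & Lu (2019). They provide $\tau,\gamma>0$ and a nondecreasing $1$-Lipschitz function $\eta$ such that
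$$\tau^2=\sigma^2+\frac{\mathbb E(\eta(B+\tau Z)-B)^2}{\delta},\qquad\frac1\gamma=1-\frac{\mathbb E\eta'(B+\tau Z)}{\delta}.\tag{11}$$
For a standard Gaussian $g\in\mathbb R^d$, the vector $\beta^\circ=\operatorname{prox}_{\gamma\Omega_\lambda}(\beta^0+\tau g)$ satisfies $\|\beta^\circ-\eta(\beta^0+\tau g)\|^2=o_P(d)$. The empirical law of $\beta^*$ converges, with its second moment, to the law of $\eta(B+\tau Z)$.

In both models, define
$$Y=|B+\tau Z|/\gamma,\qquad\mathbb P(Y>Q(t))=t,\qquad H(t)=\int_0^t(Q-\ell).$$
Assume that $H$ has a unique maximizer $t_*>0$. Since $Q(1)=0$, we have $t_*<1$ and $Q(t_*)=\ell(t_*)$. Let $f$ be the density of $Y$ at $\ell(t_*)$, and put
$$\rho=f\,|\ell'(t_*)|.\tag{12}$$
The inequality $H''(t_*)\le0$ gives $0<\rho\le1$. We call the model *regular* if $\rho<1$ and $Q<\ell$ on $(t_*,1]$.

**Property 5.** *We have $s/d\to t_*$ in probability. For every $\epsilon>0$,*
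$$\max_{k\ge(t_*+\epsilon)d}\big|\,|c|_{[k]}-Q(k/d)\big|=o_P(1).$$
*Consequently, if $Q(t)>\ell(t)$ for some $t>t_*$, then $N\ge(t-t_*-o_P(1))d$.*

*Proof.* Put $c^\circ=(\beta^0+\tau g-\beta^\circ)/\gamma$ and $Y_i=|\beta_i^0+\tau g_i|/\gamma$. For orthogonal design, $(\beta^*,c)$ has the law of $(\beta^\circ,c^\circ)$. For Gaussian design, $\beta^*$ and $\beta^\circ$ have the same limiting empirical law, and Appendix A proves the same for $c$ and $c^\circ$.

By the isotonic form of the proximal map (Bogdan et al., 2015), for $\alpha\ge0$ the number of entries with $|\beta_i^\circ|>\gamma\alpha$ is the smallest maximizer of $\sum_{i\le k}(Y_{[i]}-\lambda_i-\alpha)$. After division by $d$, these sums converge uniformly to $H(t)-\alpha t$ at $t=k/d$.

Taking $\alpha=0$ shows that $\beta^\circ$ has $(t_*+o_P(1))d$ nonzero entries. Beyond that rank, $|c^\circ|_{[k]}=Y_{[k]}$. Convergence of quantiles now gives the uniform statement, because $Q$ is continuous.

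Letting $\alpha\downarrow0$ shows that the limiting law of $\beta^*$ has mass at least $t_*$ away from zero. Thus $s/d\ge t_*-o_P(1)$. If $s>k=\lceil(t_*+\epsilon)d\rceil$, then (2) and $c\in C_\lambda$ give $\sum_{k<i\le s}(|c|_{[i]}-\lambda_i)\ge0$. Hence $H(s/d)\ge H(t_*+\epsilon)-o_P(1)$. Since $\epsilon$ is arbitrary and the maximizer is unique, $s/d\to t_*$. The last claim follows from Property 1. ∎

Apart from the boundary cases of a tangency or $\rho=1$, either a positive fraction of the features survives wrongly or the model is regular. The main result covers the regular case.

**Property 6.** *Suppose the model is regular, and let $r_d\ge0$ be deterministic with $fd\,r_d\to x<\infty$. Then*
$$(I_{r_d}-J_{r_d},\,J_{r_d})\ \Rightarrow\ (U,V),$$
*where $U$ and $V$ are independent with the laws (6), and $\rho$ is given by (12). In particular, $N\Rightarrow U$, and*
$$\mathbb P(\text{the iterative rule eventually identifies }\mathcal A^*)\to\sqrt{(1-\rho)e^\rho}.$$

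*Proof.* Fix integers $i,j\ge0$, and let $\mathcal B$ be the event that $\mathcal E$ holds, $I\le i$ and $J\le j$. Both $\mathcal B$ and $\mathcal E$ are preserved by increasing the depths, by decreasing the $a_k$ or $r$, and by a common rescaling.

Fix a small $\epsilon>0$. Choose a constant $L_0$ with $\limsup_d\mathbb P(L>L_0)\le\epsilon$, and then a small constant $h>0$. By Property 5,
$$K/d\to\mathbb P\big(\ell(t_*)-h\le Y\le\ell(t_*)\big)=fh(1+o_h(1)).$$
Regularity makes $\ell-Q$ uniformly positive on each compact subset of $(t_*,1]$. Hence Property 5 also gives $\mathbb P(\mathcal O)\to1$. We work on $\mathcal O\cap\{L\le L_0\}$.

Under the law $\mu$ of Corollary 1, the density of each coordinate given the preceding ones lies between $e^{-L_0h}/h$ and $e^{L_0h}/h$. Applying the successive conditional distribution functions produces independent uniform variables on $[0,1]$. Their increasing order statistics $\xi_k$ satisfy
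$$he^{-L_0h}\xi_k\le z_k\le he^{L_0h}\xi_k.$$
For $h$ small enough, the following therefore hold for all $k\le K$, outside a $\mathcal G$-measurable event of probability $o(1)$:
$$(1-\epsilon)K\xi_k\le fd\,z_k\le(1+\epsilon)K\xi_k,\qquad |fd\,a_k-(k-1)\rho|\le\epsilon(k-1).\tag{13}$$
The second bound uses the continuity of $\ell'$.

Let $\mathbb P_K^\pm$ denote the model with depths $K\xi_k$ and parameters
$$(\rho^+,x^+)=\frac{(\rho+\epsilon,\ x+\epsilon)}{1-\epsilon},\qquad(\rho^-,x^-)=\frac{(\rho-\epsilon,\ (x-\epsilon)_+)}{1+\epsilon}.$$
For small $\epsilon$, both $\rho^\pm$ lie in $(0,1)$. Monotonicity and Corollary 1 give, for large $d$,
$$\frac{\mathbb P_K^+(\mathcal B)}{\mathbb P_K^-(\mathcal E)}\le\mathbb P(I_{r_d}\le i,\ J_{r_d}\le j\mid\mathcal G)=\frac{\mu(\mathcal B)}{\mu(\mathcal E)}\le\frac{\mathbb P_K^-(\mathcal B)}{\mathbb P_K^+(\mathcal E)}.\tag{14}$$

As $K\to\infty$, any fixed number of the points $K\xi_k$ converge jointly to the $\Gamma_k$. As in (9), the probability that $K\xi_k\le(k-1)\rho^\pm+x^\pm$ for some $k>k_0$ tends to zero as $k_0\to\infty$, uniformly in $K$. The same holds for the $\Gamma_k$. Off this event, $\mathcal B$ and $\mathcal E$ are determined by finitely many linear inequalities in the first $k_0$ points, whose boundaries are null sets. The four outer probabilities in (14) thus converge to their Poisson counterparts.

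By Property 3, these limits are continuous in $(\rho,x)$, and $p(\rho)>0$. Take expectations in (14), let $d\to\infty$, and then let $\epsilon\downarrow0$. ∎

Property 6 shows that the advantage of the joint rule has the same law at every radius of order $1/d$. It also determines the accuracy that any solver must reach.

**Corollary 2.** *In a regular model, apply the rules to any data-dependent feasible pair $(\beta,\theta)$ with gap $G$. All hypotheses below are in probability.*

1. *If $d^2G\to0$, then $J(u)=0$ and $I(u)=N$ with probability tending to one.*
2. *If $d^2G\to\infty$, then $I(u)$ and $J(u)$ tend to infinity in probability.*
3. *If $fd\sqrt{2G}\to x$ and $d\|\theta-\theta^*\|\to0$, then $(I(u)-J(u),J(u))\Rightarrow(U,V)$. The joint and iterative rules identify the support with limiting probabilities $e^{-x}$ and $p(\rho)e^{-x}$.*

*Proof.* We have $\max_i|\|x_i\|-1|=o_P(1)$ and $\|X\|_{\rm op}=O_P(1)$. In the first case, put $x=0$. In the first and third cases there are deterministic $r_d^\pm\ge0$ with $fd\,r_d^\pm\to x$ such that $|c|+r_d^-\le u\le|c|+r_d^+$ with probability tending to one. The counts at these two radii are ordered and have the same limit law. They therefore agree with probability tending to one.

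In the second case, $\sum_i(x_i^\top(\theta-\theta^*))^2\le\|X\|_{\rm op}^2R^2$. With probability tending to one, all but $16\|X\|_{\rm op}^2$ features therefore have $u_i\ge|c_i|+R/2$. By (13) and the lower bound on $\mu(\mathcal E)$, we have $z_k=O_P(1/d)$ for each fixed $k$. The number of inactive features with $u_i\ge\lambda_{s+1}$ thus diverges, and Property 1 applies. ∎

## 5. Examples

This section checks regularity for two standard weight sequences. Table 2 evaluates the limit formulas; we report no simulations.

**Table 2.** Permanent survivors of the iterative rule in the limit law.

| $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\mathbb P(U=0)$ | 0.997 | 0.972 | 0.908 | 0.777 | 0.496 |
| $\mathbb EU$ | 0.006 | 0.092 | 0.5 | 2.72 | 40.5 |

Put $\psi(t)=\mathbb P(Y>\ell(t))-t$. It has the sign of $Q(t)-\ell(t)$, and $\psi'(t_*)=\rho-1$.

### 5.1. OSCAR Weights

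The experiments of Bao et al. use the shape $\ell(t)=\alpha(2-t)$. We take $\alpha>0$ to be deterministic.

**Corollary 3.** *For these weights, suppose $|B|\le\sigma$. Then the model is regular with $\rho<\frac12$, for every $\alpha$ and $\delta$. The limiting probability that the iterative rule never identifies the support lies in $(0,0.093)$.*

*Proof.* Since $|B|\le\sigma\le\tau$, the density of $Y$ is nonincreasing. Thus $\psi$ is convex, with $\psi(0)>0>\psi(1)$. It has exactly one zero, which is the unique maximizer $t_*$ of $H$. Monotonicity of the density also gives $f\ell(t_*)\le1-t_*$, so
$$\rho=\alpha f\le\frac{1-t_*}{2-t_*}<\frac12.$$
Finally, $p$ is strictly decreasing and $p(\frac12)>0.907$. ∎

This is consistent with the nearly complete screening that Bao et al. observed. The same weights can also fail almost completely. Take orthogonal design, $\alpha=1$ and $\beta_i^0=\frac54$ for all $i$. By (2),
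$$s\Big(\frac32-\frac1{2d}\Big)\le\frac{5s}4+\sigma\sqrt s\,\|X^\top\varepsilon\|,$$
so $s\le(16\sigma^2+o_P(1))d$. For every fixed $t\in(\frac34,1)$, however, $Q(t)\to\frac54>\ell(t)$ as $\sigma\downarrow0$. For small noise, almost all features are inactive and almost all are kept forever.

### 5.2. Benjamini–Hochberg Weights

For orthogonal design, Bogdan et al. (2013) showed that SLOPE makes at most as many discoveries as the step-up procedure of Benjamini & Hochberg (1995). We can now give the law of the difference.

**Corollary 4.** *Take orthogonal design, $\sigma=1$, $\mathbb P(B\ne0)>0$ and $\ell(t)=\Phi^{-1}(1-qt/2)$ with $0<q<1$. The number of Benjamini–Hochberg discoveries at level $q$ minus the number of SLOPE discoveries converges in law to $U$, with*
$$\rho=q\,\mathbb E\big[e^{-B^2/2}\cosh(B\ell(t_*))\big].$$
*The two procedures select the same set with limiting probability $\sqrt{(1-\rho)e^\rho}$.*

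*Proof.* Here $\psi'(t)=q\,\mathbb E[e^{-B^2/2}\cosh(B\ell(t))]-1$ decreases strictly from $+\infty$. Also $\psi(0+)=0>\psi(1)$. Thus $\psi$ has one positive zero and negative slope there, which proves regularity.

The active features are the $s$ largest entries of $|X^\top y|$. On them $|x_i^\top y|\ge|c_i|\ge\lambda_s$, and elsewhere $c_i=x_i^\top y$. The step-up count $m(|X^\top y|)$ therefore equals $m(|c|)=s+N$. Apply Property 6. ∎

## 6. Conclusion

We determined the joint limit law of the numbers of inactive features left by the iterative and joint screening rules for OWL regression. In regular models, both rules have a transition at a duality gap of order $d^{-2}$. Below it, the joint rule is exact, while the iterative rule retains a tight random number of features with an explicit law. The results assume deterministic weights and a support of size proportional to $d$. We have not identified the mixing measure for correlated designs or the growth of $N$ in the boundary cases.

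## Appendix A. Empirical Law of the Correlations

We show that $c$ and $c^\circ$ have the same limiting empirical law for standard Gaussian design. This is a standard comparison argument, following the treatment of the Lasso subgradient by Miolane & Montanari (2021), and is included for completeness. The symbols $a,b,e,q,w,\xi,\kappa,\psi$ are local to this appendix.

We use Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2015). Let $A$, $g_1$ and $g_2$ have independent standard Gaussian entries. For compact index sets and continuous $\psi$,
$$\mathbb P\Big(\min_{(v,q)}\max_a\ v^\top Aa+\psi(v,q,a)<t\Big)\le2\,\mathbb P\Big(\min_{(v,q)}\max_a\ \|v\|g_1^\top a+\|a\|g_2^\top v+\psi(v,q,a)\le t\Big).$$

Put $w^\circ=\beta^\circ-\beta^0$, $b^\circ=\tau/\gamma$ and $\xi^\circ=(-w^\circ,\sigma\sqrt n)$. Optimality of the proximal map gives
$$c^\circ=b^\circ g-w^\circ/\gamma\in C_\lambda,\qquad\langle c^\circ,\beta^\circ\rangle=\Omega_\lambda(\beta^\circ).$$
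By (11) and Stein's identity,
$$\|\xi^\circ\|^2=n\tau^2+o_P(d),\qquad\langle g,w^\circ\rangle=n(\tau-b^\circ)+o_P(d).\tag{15}$$
Let $M$ be the deterministic limit of $(\Omega_\lambda(\beta^\circ)+nb^{\circ2}/2)/d$.

*The optimal value.* With probability tending to one, $w=\beta^*-\beta^0$ lies in a ball of radius $O(\sqrt d)$. On that ball, use
$$P(\beta^0+w)\ge\max_{\|a\|=\sqrt n\,b^\circ}a^\top(\sigma\varepsilon-Xw)-\frac{nb^{\circ2}}2+\Omega_\lambda(\beta^0+w).$$
Apply Gordon's inequality given $\varepsilon$. Up to a uniform $o_P(d)$ error, the comparison objective is
$$\frac{\|\xi^\circ\|}{\gamma}\sqrt{n\sigma^2+\|w\|^2}-b^\circ\langle g,w\rangle-\frac{nb^{\circ2}}2+\Omega_\lambda(\beta^0+w).$$
The first term is at least $(n\sigma^2+\langle w^\circ,w\rangle)/\gamma$, and the last is at least $\langle c^\circ,\beta^0+w\rangle$. The terms in $w$ cancel. By (15), what remains is $Md+o_P(d)$. Hence $P(\beta^*)\ge Md-o_P(d)$.

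*The dual solution.* Put $b=\|\theta^*\|/\sqrt n$ and $e=-\varepsilon^\top\theta^*/\sqrt n$. Strong duality gives
$$P(\beta^*)=F(b,c,e):=\sigma\sqrt n\,e+\langle c,\beta^0\rangle-nb^2/2.$$
Fix $\epsilon,\kappa>0$ and a large constant $C$. Let $\mathcal T$ be the compact set of triples satisfying
$$0\le b\le C,\qquad|e|\le C\sqrt n,\qquad c\in C_\lambda,\qquad F(b,c,e)\ge(M-\kappa)d,$$
for which the empirical law of $c$ is at $2$-Wasserstein distance at least $\epsilon$ from the limiting law of $c^\circ$. The true triple satisfies the four displayed conditions with probability tending to one. If it lies in $\mathcal T$, then the choice $v=-\theta^*$ shows that
$$\min_{(b,c,e)\in\mathcal T,\ \|v\|=\sqrt n\,b}\ \max_{\|a\|=1}\ a^\top\big([X,\varepsilon/\sqrt n]^\top v-(c,e)\big)=0.$$
The corresponding comparison value is $\min_{\mathcal T}(\|\xi\|-\sqrt n\,b)+o_P(\sqrt n)$, where $\xi=(c-bg,e)$.

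By (15) and $\langle c,\beta^\circ\rangle\le\Omega_\lambda(\beta^\circ)$, uniformly on $\mathcal T$,
$$F(b,c,e)\le Md+\langle\xi,\xi^\circ\rangle-n\tau b-\frac n2(b-b^\circ)^2+o_P(d).$$
Suppose a triple in $\mathcal T$ has $\|\xi\|\le\sqrt n(b+\kappa)$. With probability tending to one, this inequality and Cauchy–Schwarz force
$$(b-b^\circ)^2=O(\kappa),\qquad\langle\xi,\xi^\circ\rangle\ge n\tau b-O(\kappa)d.$$
Then $\|\xi-(b/\tau)\xi^\circ\|^2=O(\kappa)d$, and so $\|c-c^\circ\|^2=O(\kappa)d$. For small $\kappa$, this contradicts the definition of $\mathcal T$.

The comparison value is therefore at least $\kappa\sqrt n-o_P(\sqrt n)$. By Gordon's inequality, the true triple lies outside $\mathcal T$ with probability tending to one. Since $\epsilon$ is arbitrary, the claim follows. ∎
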